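\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumerate,hyperref}
\usepackage[ruled]{algorithm2e}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{A quantum memory hierarchy for efficient learning of pure states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
States prepared with $O(\log n)$ non-Clifford gates were first learned efficiently by measuring pairs of copies, and later by measuring one copy at a time. For sample complexity this is a general phenomenon: polynomially many single-copy measurements suffice for every class of efficiently preparable pure states. We show that it fails for time complexity. Assuming quantum-secure one-way functions, for every constant $k$ there is a class of efficiently preparable pure states that can be learned in polynomial time with $(k+1)$-copy measurements but not with adaptive $k$-copy measurements. Moreover, for every polynomial $M(n)\ge n$ there is such a class that can be learned in polynomial time with $O(M)$ qubits of memory but not with $M$ qubits. The main ingredient is an unconditional exponential lower bound against learners whose memory can hold many copies. Given exponentially secure pseudorandom functions of linear size, two-copy and single-copy learning separate as soon as the number of non-Clifford gates is $\omega(\log n)$, which is optimal.
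\end{abstract}

\section{Introduction}

Quantum state tomography asks for a classical description of a state, given copies of it. For arbitrary $n$-qubit states the cost is exponential whatever measurements are used~\cite{HHJ17,OW16}. One therefore studies structured classes, and asks how many copies, how much time and how much quantum memory each class requires.

Stabilizer states can be learned in polynomial time from pairs of copies~\cite{Mon17}, and also from single copies~\cite{AG08}. Lai and Cheng~\cite{LC22} began the study of circuits with a few non-Clifford gates. The outputs of Clifford circuits with $t$ additional single-qubit gates, called \emph{$t$-doped stabilizer states}, were then learned efficiently for $t=O(\log n)$ by Bell sampling on pairs of copies~\cite{GIKL23a,LOH23,HG23}. Chia, Lai and Lin~\cite{CLL24}, and independently Grewal et al.~\cite{GIKL23b}, showed that single-copy measurements are enough here too. Recently Bittel et al.~\cite{BEG26} showed that adaptive single-copy measurements even attain the optimal sample complexity for stabilizer states.

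In all these cases quantum memory turned out to be dispensable. If only copies are counted, this is always so, up to a polynomial: any class of $2^{\poly(n)}$ pure states can be learned from $\poly(n)$ single-copy measurements~\cite{CL21,HKP20}. A similar statement holds for quantum examples of Boolean functions~\cite{AHS23}. These general algorithms, however, search through the whole class.

Exponential advantages of quantum memory are known for other tasks~\cite{ACQ22,CCHL21a}, as are hierarchies in the number of copies measured together~\cite{CCHL21b,NTGK25,YLD25}. They are sample lower bounds, so by the previous paragraph they cannot apply to learning efficiently preparable pure states. They also say little about large memories. To our knowledge, the existing exponential bounds with free classical memory all become trivial once the learner can carry a whole copy from each round to the next.

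This leaves the general form of the question in~\cite{CLL24}: if a class of pure states can be learned in time $\poly(n,1/\epsilon)$, can it be learned in such time with single-copy measurements, or at least with some fixed polynomial amount of quantum memory? Our main result (Theorem~\ref{thm:main}) answers both parts negatively, assuming only quantum-secure one-way functions. For every constant $k$, measuring $k+1$ copies together is superpolynomially faster than measuring $k$. For every polynomial $M(n)\ge n$, a memory of $O(M)$ qubits is superpolynomially faster than a memory of $M$ qubits. We also separate single-copy from single-qubit measurements, and transfer the results to PAC learning from quantum examples. Under a stronger assumption, $t=O(\log n)$ is exactly the range of doping in which single copies can always replace pairs (Corollary~\ref{cor:doped}).

The key step is to hide one bit in a phase state as a global parity on an expander graph, with each edge masked by a large random table. To read the bit, a learner must at some moment hold phase references for all the edges of a large cut. Each reference costs $\Omega(n)$ qubits, and classical memory cannot replace it (Theorem~\ref{thm:hide}). To obtain a learnable class we make the tables pseudorandom and let the hidden bits spell out their keys. Circularity is avoided by a device of Elbaz, Lee, Servedio and Wan~\cite{ELSW07} from classical learning theory: the domain is divided into parts of geometrically decreasing weight, and each part hides the key of the one before.

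\section{Phase states and bounded memory}

We first fix the model, and then prove two lemmas about measurements on random phase states.

\begin{definition}
A \emph{$(k,M)$-learner} works in rounds. In each round it receives $k$ fresh copies of the unknown state. It applies a quantum instrument, chosen according to its classical record, to these copies and an $M$-qubit memory. It appends the outcome to the record and keeps only $M$ qubits. Its output is a function of the final record. The length of the record and the workspace within a round are unrestricted.
\end{definition}

Thus $(k,0)$-learners are those that use adaptive $k$-copy measurements. A \emph{single-qubit learner} is a $(1,0)$-learner that measures each copy by an adaptive sequence of arbitrary single-qubit measurements. A learner runs in time $L$ if it uses at most $L$ copies and $L$ gates, including classical processing. It \emph{learns} a class if, for every member $\ket\psi$ and every $\epsilon\in(0,1)$, it outputs a circuit that prepares a state within trace distance $\epsilon$ of $\ket\psi$, except with probability exponentially small in $n$.

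The \emph{phase state} of $f:\zo^n\to\zo$ is $\ket{\psi_f}=2^{-n/2}\sum_z(-1)^{f(z)}\ket z$. Bits are added modulo 2. If $f$ and $f'$ differ on at most a fraction $\alpha\le1/2$ of the inputs, then $\braket{\psi_f|\psi_{f'}}\ge1-2\alpha$. The trace distance between $Q$ copies therefore satisfies
\begin{equation}\label{eq:close}
D\big(\ket{\psi_f}^{\otimes Q},\ket{\psi_{f'}}^{\otimes Q}\big)\le2\sqrt{Q\alpha}.
\end{equation}

Fix positive integers $\Delta,\lambda,Q$ and $n\ge2$, and let $u\in\zo^\Omega$ be uniformly random, where $\Omega$ is a finite set.

\begin{definition}
A \emph{table state} is the phase state, on at most $n$ qubits, of a function
\[
z\mapsto g(z)+\sum_{\omega\in R(z)}u_\omega .
\]
Here $g$ and $R$ do not depend on $u$, every set $R(z)\subseteq\Omega$ has at most $\Delta$ elements, and every $\omega$ belongs to $R(z)$ for at most a fraction $2^{-\lambda}$ of the inputs $z$. A \emph{table product} $\ket{\Psi_u}$ is a tensor product of at most $Q$ table states. The factors share $u$ but may have different $g$ and $R$.
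\end{definition}

Throughout this section we write
\begin{equation}\label{eq:theta}
\eta=6\Delta Q\,2^{-\lambda},\qquad \theta=\sqrt{nQ}\;\eta^{1/(8\Delta)},
\end{equation}
and assume $\theta\le1/2$. In particular $\eta<1$.

For $A\subseteq\Omega$ let $\chi_A(u)=(-1)^{\sum_{\omega\in A}u_\omega}$. A function of $u$ has a Fourier expansion $F=\sum_W\widehat F(W)\chi_W$. We write $F^{=d}$ and $F^{\ge d}$ for its parts with $|W|=d$ and $|W|\ge d$, entrywise if $F$ is a matrix. The hypercontractive inequality~\cite[Theorem 9.21]{OD14} states that
\begin{equation}\label{eq:hyper}
\|F^{=d}\|_p\le(p-1)^{d/2}\|F^{=d}\|_2\qquad(p\ge2).
\end{equation}
It extends to complex functions because $\|F\|_p^2\le\|\mathrm{Re}\,F\|_p^2+\|\mathrm{Im}\,F\|_p^2$.

Group the basis vectors $\ket{z_1,z_2,\dots}$ of a table product according to the symmetric difference $A=R_1(z_1)\sd R_2(z_2)\sd\cdots$. This gives
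\begin{equation}\label{eq:expand}
\ket{\Psi_u}=\sum_A\sqrt{\mu(A)}\,\chi_A(u)\ket{v_A}.
\end{equation}
Here $\mu$ is the distribution of $A$ for independent uniform inputs, and the $\ket{v_A}$ are orthonormal and independent of $u$. The sum has at most $2^{nQ}$ nonzero terms.

\begin{lemma}\label{lem:decay}
Let $F(u)=\bra{\Psi_u}O\ket{\Psi_u}$, where $\ket{\Psi_u}$ is a table product and $\|O\|\le1$. Then $\|F^{=d}\|_2^2\le2\eta^{d/(4\Delta)}$ for every $d\ge1$.
\end{lemma}

\begin{proof}
Put $O_{A,A'}=\bra{v_A}O\ket{v_{A'}}$. By~\eqref{eq:expand},
\[
\widehat F(W)=\sum_A\sqrt{\mu(A)\mu(A\sd W)}\;O_{A,A\sd W}.
\]
Let $\Gamma(W)=\sum_A\sqrt{\mu(A)\mu(A\sd W)}$. The Cauchy--Schwarz inequality gives
\[
\sum_{|W|=d}|\widehat F(W)|^2\le\max_{|W|=d}\Gamma(W)\sum_{A,A'}\frac{\mu(A)+\mu(A')}2\,|O_{A,A'}|^2\le\max_{|W|=d}\Gamma(W),
\]
since every row and column of $(O_{A,A'})$ has norm at most one.

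Fix $W$ of size $d$. For every $A$, either $A$ or $A\sd W$ contains at least half of $W$. Applying Cauchy--Schwarz to each of the two cases,
\[
\Gamma(W)\le2\sqrt{\Pr\nolimits_{A\sim\mu}\{|A\cap W|\ge d/2\}}.
\]
This event requires at least $m=\lceil d/(2\Delta)\rceil$ of the independent sets $R_i(z_i)$ to meet $W$. Each does so with probability at most $d2^{-\lambda}$. The event thus has probability at most
\[
\binom Qm(d2^{-\lambda})^m\le\Big(\frac{eQd}{m2^\lambda}\Big)^m\le\eta^{d/(2\Delta)}.\qedhere
\]
\end{proof}

The next lemma limits the correlation that can pass through a learner's memory. The bound depends on the number of qubits, but not on the length of the record.

\begin{lemma}\label{lem:memory}
Suppose that an instrument applied to a table product $\ket{\Psi_u}$ produces a record $\tau$ and an unnormalized $M$-qubit state $\rho_\tau(u)$. Let $\ket{\Psi'_u}$ be another table product. For each $\tau$, let $O_\tau$ be an operator of norm at most one on the memory and the registers of $\ket{\Psi'_u}$, and let $F_\tau(u)=\bra{\Psi'_u}O_\tau\ket{\Psi'_u}$ be the resulting operator on the memory. Then for every $d\ge1$,
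\[
\Big|\E_u\sum_\tau\tr\big(\rho_\tau(u)F_\tau^{\ge d}(u)\big)\Big|\le2^{M+3}\theta^d .
\]
\end{lemma}

\begin{proof}
Set $p=nQ$. Lemma~\ref{lem:decay} applies to each of the $4^M$ entries of $F_\tau$. By~\eqref{eq:hyper}, each entry of $F_\tau^{\ge d}$ has $p$-norm at most $\sum_{d'\ge d}\sqrt2\,\theta^{d'}\le4\theta^d$. Let $G_\tau(u)$ be the Hilbert--Schmidt norm of $F_\tau^{\ge d}(u)$. The triangle inequality for the $(p/2)$-norm, applied to $G_\tau^2$, gives $\|G_\tau\|_p\le2^{M+2}\theta^d$.

The probability of the record $\tau$ is $\ell_\tau(u)=\tr\rho_\tau(u)=\bra{\Psi_u}E_\tau\ket{\Psi_u}$ for some $E_\tau\ge0$. By~\eqref{eq:expand} and Cauchy--Schwarz,
\[
\ell_\tau(u)\le2^{nQ}\sum_A\mu(A)\bra{v_A}E_\tau\ket{v_A}=2^p\,\E\ell_\tau .
\]
So the distribution of $u$ conditioned on $\tau$ has density at most $2^p$ relative to the uniform one. Hence
\[
\E[G_\tau\mid\tau]\le\E[G_\tau^p\mid\tau]^{1/p}\le2\|G_\tau\|_p\le2^{M+3}\theta^d .
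\]
Since $|\tr(\rho_\tau F_\tau^{\ge d})|\le\ell_\tau G_\tau$, averaging over $\tau$ finishes the proof.
\end{proof}

\section{Learning a hidden bit}\label{sec:bit}

In this section we hide one bit in a phase state. No computational assumption is used.

Permutations $\pi_1,\dots,\pi_\Delta$ of $\mathbb Z_K$ define a bipartite multigraph on $V=\zo\times\mathbb Z_K$. Its edges are the pairs $(l,a)\in[\Delta]\times\mathbb Z_K$. The vertex $(c,a)$ is incident to the edges $(l,\pi_l^c(a))$ for $l\in[\Delta]$, where $\pi_l^0$ is the identity. For $B\subseteq V$, let $\partial B$ be the set of edges with exactly one endpoint in $B$, and let $s(B)=\min\{|B|,2K-|B|\}$.

\begin{lemma}\label{lem:expander}
There are constants $\Delta\ge2$ and $0<h\le1$ such that, for every $K\ge2$, one can compute in time $\poly(K)$ permutations for which $|\partial B|\ge h\,s(B)$ for all $B\subseteq V$.
\end{lemma}

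\begin{proof}
For some constants $d_0$ and $h_0>0$, a $d_0$-regular multigraph on $K$ vertices with edge expansion at least $h_0$ can be constructed in polynomial time for every $K$~\cite[Lemma 2.1]{Din07}. Take its bipartite double cover, add the edges joining $(0,a)$ to $(1,a)$, and split the result into $\Delta=d_0+1$ perfect matchings. Let $B_0,B_1\subseteq\mathbb Z_K$ be the two sides of $B$. Put $d=|B_0\sd B_1|$ and $m=\min\{|B_0|,K-|B_0|\}$. Then $|\partial B|\ge d$ and $|\partial B|\ge h_0m-d_0d$, so $s(B)\le2m+d=O(|\partial B|)$.
\end{proof}

We fix these constants and permutations, and set $\kappa=h/(100\Delta)$.

Write an $n$-bit input as $z=(y,a,c,x_1,\dots,x_\Delta)$. Here $y$ is a header, $a$ is a string of $\lceil\log_2K\rceil$ bits read modulo $K$, $c$ is a bit, and $x_l\in\zo^\lambda$. Give each edge $(l,a)$ a table $u_{l,a}:\zo^\lambda\to\zo$. Given a set $Y$ of headers and a bit $b$, define
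\begin{equation}\label{eq:gadget}
f(z)=b\,c\,[a=0]+\sum_{l=1}^\Delta u_{l,\pi_l^c(a)}(x_l)\qquad\text{for }y\in Y.
\end{equation}
For $y\notin Y$, let $f$ be any fixed function, independent of $b$ and $u$. Then $\ket{\psi_f}$ is a table state.

Measuring $y$ and $a$ in the computational basis, with an outcome $y\in Y$, leaves the state
\[
\ket{\phi_a}=\frac{\ket0\ket{\Phi_a^0}+(-1)^{b[a=0]}\ket1\ket{\Phi_a^1}}{\sqrt2},
\]
where $\ket{\Phi_a^c}$ is the product of the phase states of the $\Delta$ tables at the vertex $(c,a)$. Every table occurs once on each side of the graph. So there is a known permutation $\Pi$ of the $\lambda$-qubit registers such that
\begin{equation}\label{eq:perm}
\Pi\bigotimes_a\ket{\Phi_a^0}=\bigotimes_a\ket{\Phi_a^1}.
\end{equation}

\begin{lemma}\label{lem:decode}
For every choice of the tables, the following can be done in time $\poly(\lambda,K)$.
\begin{enumerate}[a)]
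\item A fixed measurement of $\ket{\phi_0}\otimes\dots\otimes\ket{\phi_{K-1}}$ returns $b$ with probability $2^{1-K}$, and otherwise reports failure. For $K=2$, Bell measurements on corresponding qubits suffice.
\item An algorithm with $K(\Delta\lambda+1)+1$ qubits of memory returns $b$ with probability at least $2/3$. It requests $O(K^2)$ of the states $\ket{\phi_a}$, one at a time.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ket\Phi=\bigotimes_a\ket{\Phi^0_a}$.

a) Project onto the subspace in which the $K$ qubits $c$ agree. This succeeds with probability $2^{1-K}$ and, by~\eqref{eq:perm}, leaves
\[
\big(\ket{0^K}\ket\Phi+(-1)^b\ket{1^K}\Pi\ket\Phi\big)/\sqrt2 .
\]
Apply $\Pi^{-1}$ controlled on the first qubit and measure $X^{\otimes K}$. The outcome is $(-1)^b$. For $K=2$, $\Pi$ is a product of swaps between corresponding qubits, and the displayed state is an eigenvector of $X\otimes X\otimes\Pi$ with eigenvalue $(-1)^b$. This operator and the projection are both diagonal in the Bell basis.

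b) We use density matrix exponentiation~\cite{LMR14,KLL17}. It implements $e^{-i\pi\sigma}$ on a register to diamond-norm error $O(1/N)$, using $N$ copies of a state $\sigma$. Each copy takes part in one partial swap with the register and is then discarded.

For each $a$, measure $c$ on copies of $\ket{\phi_a}$ until the outcome is $0$, and store $\ket0\ket{\Phi_a^0}$ in slot $a$ of the memory. With probability at least $0.9$, this uses at most $20K$ states in total. Prepare a control qubit in $\ket+$. Taking $\sigma=\ket1\!\bra1\otimes\ket{\phi_a}\!\bra{\phi_a}$ applies the controlled reflection $I-2\ket{\phi_a}\!\bra{\phi_a}$ to slot $a$. This reflection maps
\[
\ket0\ket{\Phi_a^0}\mapsto-(-1)^{b[a=0]}\ket1\ket{\Phi_a^1}.
\]
Do this for every $a$. Then, again under the control qubit, flip all the qubits $c$ and apply $\Pi^{-1}$. The slots return to their initial state, and the control becomes $(\ket0+(-1)^{K+b}\ket1)/\sqrt2$, which reveals $b$. Choosing $N=O(K)$ keeps the total implementation error below $0.1$.
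\end{proof}

We now show that the number of copies in a) is optimal, and that the memory in b) is optimal up to a constant factor.

\begin{theorem}\label{thm:hide}
Let $\lambda$ be sufficiently large, let $n,K,Q\le2^{\kappa\lambda}$, and let $1\le k<K$. Choose the tables in~\eqref{eq:gadget} uniformly at random. For any $(k,M)$-learner that uses at most $Q$ copies of $\ket{\psi_f}$ and then accepts or rejects, the acceptance probabilities for $b=0$ and $b=1$ differ by at most
\[
2^{\,M-2\kappa\lambda(K-k)} .
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:theta} and the choice of $\kappa$, for large $\lambda$ we have
\begin{equation}\label{eq:small}
\theta\le2^{-\lambda/(10\Delta)},\qquad\text{so}\qquad\theta\le\theta^h\le2^{-10\kappa\lambda}.
\end{equation}

For $\beta\in\zo^V$, replace the term $b\,c\,[a=0]$ in~\eqref{eq:gadget} by $\beta_{(c,a)}$. The resulting function has the following symmetry.
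\begin{quote}
$(*)$ Complementing the whole table of one edge, and flipping $\beta$ at both endpoints of that edge, leaves $f$ unchanged.
\end{quote}
The graph is connected and the tables are uniform. So the acceptance probability depends only on the parity of $\beta$, and has the form $P_0+P_1\chi_V(\beta)$. We must bound $2|P_1|$.

Let there be $q\le Q$ rounds. Let $P(\beta^1,\dots,\beta^q)$ be the acceptance probability, averaged over $u$, when the copies in round $\nu$ are prepared with $\beta^\nu$ and all rounds share the same $u$. Each entry of the density matrix of $k$ copies is a monomial of degree at most $2k$ in the signs $(-1)^{\beta_v}$. Hence
\[
P(\beta^1,\dots,\beta^q)=\sum_{|S_1|,\dots,|S_q|\le2k}\widehat P(S_1,\dots,S_q)\prod_\nu\chi_{S_\nu}(\beta^\nu),
\]
where the $S_\nu$ are subsets of $V$. Write $B_\nu=S_1\sd\cdots\sd S_\nu$ and $B_0=\emptyset$. Setting all the $\beta^\nu$ equal shows that $P_1$ is the sum of the coefficients with $B_q=V$.

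Let $w_\nu(B,B')$ be the sum of the coefficients with $B_{\nu-1}=B$, $B_\nu=B'$ and $B_q=V$. By Fourier inversion,
\begin{equation}\label{eq:three}
w_\nu(B,B')=\E_{\beta,\beta',\beta''}\Big[\chi_B(\beta)\,\chi_{B\sd B'}(\beta')\,\chi_{V\setminus B'}(\beta'')\,P(\beta,\dots,\beta,\beta',\beta'',\dots,\beta'')\Big],
\end{equation}
with $\beta'$ in position $\nu$. Let $\xi(B)=1$ if $|B|\ge K$, and $\xi(B)=0$ otherwise. Along any sequence from $\emptyset$ to $V$, the increments of $\xi$ sum to one. Therefore
\begin{equation}\label{eq:telescope}
P_1=\sum_{\nu=1}^q\sum_{B,B'}\big(\xi(B')-\xi(B)\big)\,w_\nu(B,B').
\end{equation}

We claim that for $C\in\{B,B'\}$ with $C\ne\emptyset,V$,
\begin{equation}\label{eq:cut}
|w_\nu(B,B')|\le2^{M+3}\theta^{|\partial C|}.
\end{equation}
Consider first $C=B$, and stop the learner just before round $\nu$. It holds a record $\tau$ and an unnormalized memory state $\rho_\tau(u;\beta)$. Acceptance in the remaining rounds is described by an operator $F_\tau(u;\beta',\beta'')$ on the memory. For fixed $\beta,\beta',\beta''$, these objects have the form required in Lemma~\ref{lem:memory}. Put
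\[
\overline F_\tau(u)=\E_{\beta',\beta''}\big[\chi_{B\sd B'}(\beta')\,\chi_{V\setminus B'}(\beta'')\,F_\tau(u;\beta',\beta'')\big].
\]
Equation~\eqref{eq:three} becomes
\[
w_\nu(B,B')=\E_\beta\,\chi_B(\beta)\,\E_u\sum_\tau\tr\big(\rho_\tau(u;\beta)\overline F_\tau(u)\big).
\]
Apply $(*)$ to both $\beta'$ and $\beta''$, and note that $(B\sd B')\sd(V\setminus B')=V\setminus B$. It follows that $\overline F_\tau$ changes sign when the table of any edge in $\partial B$ is complemented. So every monomial of $\overline F_\tau$ contains an odd number of entries from each of these tables, and has degree at least $d=|\partial B|$. We may therefore replace $F_\tau$ by $F_\tau^{\ge d}$ in the definition of $\overline F_\tau$. Lemma~\ref{lem:memory}, applied for each $\beta,\beta',\beta''$, now gives~\eqref{eq:cut}.

For $C=B'$, stop the learner just after round $\nu$. The memory state then depends on $\beta$ and $\beta'$, and the same argument applies to $\E_{\beta''}[\chi_{V\setminus B'}(\beta'')F_\tau(u;\beta'')]$. This proves the claim.

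In a nonzero term of~\eqref{eq:telescope}, one of $B,B'$ has fewer than $K$ vertices, the other has at least $K$, and their sizes differ by at most $2k$. Hence $s(B)+s(B')\ge2K-2k$, and
\[
s:=\max\{s(B),s(B')\}\ge K-k\ge1 .
\]
At most $2(2K+1)^{2s}$ such pairs have a given value of $s$. By~\eqref{eq:cut}, Lemma~\ref{lem:expander} and~\eqref{eq:small},
\[
2|P_1|\le2^{M+5}Q\sum_{s\ge K-k}\big((2K+1)^2\theta^h\big)^s\le2^{M+6}\,2^{\kappa\lambda}\,2^{-7\kappa\lambda(K-k)} .
\]
For large $\lambda$ this is at most the stated bound.
\end{proof}

Taking no header gives an unconditional separation. For polynomially bounded $K$, the bit can be read from $O(K^3)$ copies, arriving one at a time, with $Kn$ qubits of memory. With a small enough constant fraction of that memory, $2^{\Omega(n)}$ copies are needed.

For single-qubit learners we use a simpler encoding, based on data hiding with the swap operator~\cite{DLT02,EW02}. Take one table $u:\zo^{2\lambda}\to\zo$, and replace~\eqref{eq:gadget} by
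\begin{equation}\label{eq:local}
f(z)=\begin{cases}u(x_1,x_2)&\text{if }c=0,\\ u(x_2,x_1)+b&\text{if }c=1,\end{cases}\qquad\text{for }y\in Y.
\end{equation}
This again defines a table state.

\begin{lemma}\label{lem:local}
For every table in~\eqref{eq:local}, a fixed Clifford measurement of one copy reveals $b$ whenever the observed header is in $Y$. For a uniformly random table, large $\lambda$ and $n,Q\le2^{\kappa\lambda}$, a single-qubit learner with $Q$ copies distinguishes $b=0$ from $b=1$ with advantage at most $2^{-\kappa\lambda}$.
\end{lemma}

\begin{proof}
Let $S$ swap the registers $x_1$ and $x_2$, and let $X$ act on $c$. Given $y\in Y$, the state is an eigenvector of $X\otimes S$ with eigenvalue $(-1)^b$. The eigenvalue of $S$ is determined by Bell measurements between $x_1$ and $x_2$.

For the lower bound, let $\sigma_b=\E_u\ket{\psi_f}\!\bra{\psi_f}$ and $\bar\sigma=(\sigma_0+\sigma_1)/2$. Averaging over the table gives
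\[
\sigma_b-\bar\sigma=(-1)^b\,2^{-2\lambda-1}\ket v\!\bra v\otimes X\otimes S,
\]
where $\ket v$ is a vector of norm at most one on the other qubits. The partial transpose of $S$ on $x_2$ has trace norm $2^\lambda$, so that of $\sigma_b-\bar\sigma$ has trace norm at most $2^{-\lambda}$.

Replace the copies by $\bar\sigma$ one at a time, starting from the last. Consider the step for copy $\nu$. Given the earlier record $\tau$, acceptance is described by an operator $O_\tau$ on that copy which does not depend on $u$. By Lemma~\ref{lem:memory} with $M=0$ and $d=1$, replacing the copy by $\sigma_b$ changes the acceptance probability by at most $8\theta$. Both $O_\tau$ and $I-O_\tau$ are sums of positive product operators, so the partial transpose of $O_\tau$ lies between $0$ and $I$. Replacing $\sigma_b$ by $\bar\sigma$ thus costs at most $2^{-\lambda}$. The final experiment is independent of $b$. By~\eqref{eq:small}, the advantage is at most $2Q(8\theta+2^{-\lambda})\le2^{-\kappa\lambda}$.
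\end{proof}

\section{Learning efficiently preparable pure states}

The states above contain exponentially large random tables, so they can be neither prepared nor learned efficiently. We replace the tables using the following result. Here a quantum-secure one-way function is one that polynomial-size quantum circuits invert with only negligible probability.

\begin{lemma}[\cite{HILL99,Zha12}]\label{lem:prf}
If quantum-secure one-way functions exist, there is a polynomial-time computable family $\mathsf F_r:\zo^{3\lambda}\to\zo$, with keys $r\in\zo^\lambda$, that has the following property. Polynomial-size quantum circuits making superposition queries distinguish $\mathsf F_r$, for uniform $r$, from a uniformly random function with only negligible advantage.
\end{lemma}

Let $2\le K\le\poly(n)$, let $n$ be large, and put $\lambda=\lfloor n/(\Delta+2)\rfloor$. Divide the header into a $\lambda$-bit prefix, an index $i$ of $\lceil\log_2\lambda\rceil$ bits, and unused bits. The \emph{level} of an input is the position $j$ of the first $1$ in its prefix, or $\lambda+1$ if there is none. Level $j\le\lambda$ contains a fraction $2^{-j}$ of the inputs, and level $\lambda+1$ a fraction $2^{-\lambda}$.

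Let $\mathbf r=(r_1,\dots,r_\lambda)$ be a list of $\lambda$-bit keys, and let $r_0=0^\lambda$. On inputs of level $j$ and index $i$, define $f_{\mathbf r}$ by~\eqref{eq:gadget} with the following choices.
\begin{itemize}
\item The hidden bit $b$ is bit $i$ of $r_{j-1}$, or $0$ if $i$ is out of range.
\item The tables are $u_{l,a}(x)=\mathsf F_{r_j}(i,l,a,x)$ if $j\le\lambda$, with the argument padded to $3\lambda$ bits. They are identically zero if $j=\lambda+1$.
\end{itemize}
Let $\cC_K$ be the class of phase states of the functions $f_{\mathbf r}$. Given $\mathbf r$, one can write down a polynomial-size circuit for the state. Define $\cC_1$ in the same way from~\eqref{eq:local}, with the table $\mathsf F_{r_j}(i,\cdot,\cdot)$ and no register $a$.

\begin{algorithm}[h]
\KwIn{Copies of a state in $\cC_K$, and an accuracy $\epsilon$.}
\KwOut{A circuit for a state in $\cC_K$ within trace distance $\epsilon$.}
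\begin{enumerate}[1)]
\item Set $J=\min\{\lambda,\lceil\log_2(4/\epsilon^2)\rceil\}$.
\item On each copy, measure the header and $a$ in the computational basis.
\item For $j=2,\dots,J+1$, recover every bit of $r_{j-1}$ by Lemma~\ref{lem:decode}.
\item Return the circuit for the keys $(r_1,\dots,r_J,0^\lambda,\dots,0^\lambda)$.
\end{enumerate}
\caption{Learning the class $\cC_K$}\label{alg}
\end{algorithm}

We can now prove the hierarchy.

\begin{theorem}\label{thm:main}
Assume that quantum-secure one-way functions exist. There is an absolute constant $\gamma>0$ such that the following holds for every efficiently computable $K=K(n)$ with $2\le K\le\poly(n)$.
\begin{enumerate}[a)]
\item With unlimited time, $\cC_K$ can be learned from $O(n^2/\epsilon^4)$ single-copy measurements.
\item A $(1,Kn)$-learner learns $\cC_K$ in time $\poly(n,1/\epsilon)$. A nonadaptive $(K,0)$-learner learns it in time $(n/\epsilon)^{O(K)}$.
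\item Let $1\le k<K$ and $M\le\gamma(K-k)n$. Give any polynomial-time $(k,M)$-learner copies of a state $\ket\psi\in\cC_K$ with uniformly random keys. Then the state $\hat\rho$ prepared by its output circuit satisfies $\E\bra\psi\hat\rho\ket\psi=n^{-\omega(1)}$.
\end{enumerate}
\end{theorem}

Taking $K=k+1$ separates $(k+1)$-copy from $k$-copy measurements for every constant $k$. Taking $k=1$ and $K=\lceil M/(\gamma n)\rceil+1$ separates $O(M)$ from $M$ qubits of memory for every polynomial $M\ge n$.

\begin{proof}
a) The class has at most $2^{\lambda^2}$ members. Classical shadows~\cite{HKP20} estimate the fidelities with all of them to within $\epsilon^2/2$ from $O((\lambda^2+n)/\epsilon^4)$ random Clifford measurements, with failure probability $2^{-n}$. Return the member with the largest estimate.

b) Suppose that Step 3) of Algorithm~\ref{alg} is correct. The function returned then agrees with $f_{\mathbf r}$ on levels $1,\dots,J$, and everywhere if $J=\lambda$. By~\eqref{eq:close}, the trace distance is at most $\epsilon$.

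For $j\le J+1$, Step 2) yields any prescribed triple $(j,i,a)$ with probability at least $\zeta=\epsilon^2/(64\lambda K)$, and leaves the corresponding state $\ket{\phi_a}$.

The learner with memory treats the key bits one after another by Lemma~\ref{lem:decode}b), discarding copies until it sees the triple it needs. It takes the majority of $O(n)$ runs for each bit. Its memory is $K(\Delta\lambda+1)+1\le Kn$ qubits. A budget of $\poly(n,1/\epsilon)$ copies and time suffices, except with exponentially small probability.

The $K$-copy learner applies Lemma~\ref{lem:decode}a) whenever the copies of a round show the same pair $(j,i)$ and the labels $a=0,\dots,K-1$ in order. A round reveals any given required bit with probability at least $(\zeta/2)^K$. So $O(n(2/\zeta)^K)$ rounds of this one measurement suffice.

c) Take $\gamma=\kappa/(\Delta+3)$, so that $M\le\kappa\lambda(K-k)$ for large $n$. Let the learner run in time $L\le2^{\kappa\lambda}$. Let $\delta$ be the largest advantage against $\mathsf F$ of a quantum circuit of size $L\cdot\poly(n)$, for a suitable fixed polynomial. We prove that
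\begin{equation}\label{eq:quant}
\E\bra\psi\hat\rho\ket\psi\le O(\lambda^2\delta)+2^{-\Omega(\lambda)},
\end{equation}
which implies c).

Let $\ket{\psi_m}$ be the normalized part of $\ket\psi$ on level $m$. By the triangle inequality for $\|\hat\rho^{1/2}\ket\psi\|$ and Cauchy--Schwarz,
\begin{equation}\label{eq:levels}
\bra\psi\hat\rho\ket\psi\le2\sum_{m=1}^\lambda\bra{\psi_m}\hat\rho\ket{\psi_m}+2^{1-\lambda}.
\end{equation}
Fix $m\le\lambda$. Consider the test that runs the learner, prepares $\hat\rho$, and accepts if a projection onto $\ket{\psi_m}$ succeeds. For $m\le j\le\lambda+1$, let $H_j$ be this experiment with the hidden bits on all levels above $j$ set to zero. The real experiment is $H_{\lambda+1}$. By~\eqref{eq:close}, its acceptance probability differs from that of $H_\lambda$ by at most $2\sqrt{L2^{-\lambda}}$.

For $m<j\le\lambda$, we pass from $H_j$ to $H_{j-1}$ in three steps.

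First, replace the tables of level $j$ by uniformly random ones. In $H_j$ the key $r_j$ is used only to generate these tables, because level $j+1$ no longer hides it. A distinguisher can therefore sample all the other keys and run the experiment with oracle access to $\mathsf F_{r_j}$, making $O(\Delta)$ queries per copy. This step changes the acceptance probability by at most $\delta$.

Second, set the hidden bits of level $j$ to zero one at a time. For index $i$, condition on all the keys and on the tables of the other indices, and let $Y$ be the set of headers with level $j$ and index $i$. The state $\ket{\psi_m}$ is now fixed, so the final test is a randomized function of the learner's classical output. The learner and the test together form a $(k,M)$-learner. By Theorem~\ref{thm:hide}, each of the at most $\lambda$ changes costs at most $2^{-\kappa\lambda}$.

Third, restore the pseudorandom tables of level $j$, at a further cost of $\delta$.

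It remains to bound the acceptance probability in $H_m$. There $r_m$ is used only for the tables of level $m$. Replace them by uniform tables $u$, both in the copies and in the test, at a cost of $\delta$. Condition on the other keys. Apart from its $m$ fixed prefix qubits, $\ket{\psi_m}$ is a table state. Apply Lemma~\ref{lem:memory} with no memory, $d=1$, the output circuit as the record, and $O_\tau=\hat\rho$. The acceptance probability is at most
\[
8\theta+\Big\|\E_u\ket{\psi_m}\!\bra{\psi_m}\Big\| .
\]
The entry $(z,z')$ of this averaged state vanishes unless $R(z)=R(z')$. Every $R(z)$ on level $m$ is nonempty, so for each $z$ this happens for at most a fraction $2^{-\lambda}$ of the $z'$ on that level. All absolute row sums are thus at most $2^{-\lambda}$, and so is the norm.

Adding up, $\E\bra{\psi_m}\hat\rho\ket{\psi_m}\le(2\lambda+1)\delta+2^{-\Omega(\lambda)}$ in the real experiment. With~\eqref{eq:levels}, this proves~\eqref{eq:quant}.
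\end{proof}

The hierarchy continues below one copy.

\begin{corollary}\label{cor:local}
Under the same assumption, $\cC_1$ can be learned in time $\poly(n,1/\epsilon)$ by repeating one single-copy Clifford measurement. Every polynomial-time single-qubit learner has negligible expected fidelity for uniformly random keys.
\end{corollary}

\begin{proof}
Repeat the proofs of b) and c) with Lemma~\ref{lem:local} in place of Lemma~\ref{lem:decode} and Theorem~\ref{thm:hide}. The only other properties of the encoding that we used are that it is efficiently computable from its tables and gives table states with $R(z)\neq\emptyset$ for $y\in Y$. Both hold for~\eqref{eq:local}. In particular, \eqref{eq:quant} remains valid.
\end{proof}

Next consider PAC learning under the uniform distribution. Here the learner receives quantum examples $2^{-n/2}\sum_z\ket{z,f(z)}$ and outputs a circuit that predicts $f$.

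\begin{corollary}\label{cor:pac}
Under the same assumption, the functions $f_{\mathbf r}$ can be properly PAC learned with the resources in Theorem~\ref{thm:main}b). For $k$ and $M$ as in Theorem~\ref{thm:main}c), every polynomial-time $(k,M)$-learner has expected accuracy at most $1/2+n^{-\omega(1)}$ for uniformly random keys.
\end{corollary}

\begin{proof}
A Hadamard gate on the label turns an example into the phase state of $(z,e)\mapsto e\,f(z)$. Measuring $e$ gives $\ket{\psi_f}$ with probability $1/2$. So Algorithm~\ref{alg} applies with $\zeta$ halved, and its output errs on at most a fraction $\epsilon^2/4$ of the inputs.

For the lower bound, regard $e$ as part of the header and require $e=1$ in $Y$. Use the same experiments $H_j$, with the test that compares the prediction with $f(z)$ at a uniform $z$ of level $m$. Let $\alpha_\tau(z)\in[-1,1]$ be the expected sign of the prediction of the output circuit $\tau$. The correlation on level $m$ is the expectation of $O_\tau=\sum_z\alpha_\tau(z)\ket z\!\bra z\otimes X$ in the normalized level-$m$ part of the state. For each fixed $\tau$, its mean over uniform tables is zero. In the last experiment, Lemma~\ref{lem:memory} therefore bounds the expected correlation by $8\theta$. Averaging over the levels, of which the last has weight $2^{-\lambda}$, proves the claim.
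\end{proof}

Finally we count non-Clifford gates. Call $\mathsf F$ \emph{linear and exponentially secure} if two conditions hold. First, the map $(r,x)\mapsto\mathsf F_r(x)$ has uniform polynomial-size circuits over XOR, NOT and AND with $O(\lambda)$ AND gates. Second, for some constant $c_0>0$, quantum circuits of size $2^{c_0\lambda}$ have advantage at most $2^{-c_0\lambda}$. This assumption is stronger than the existence of one-way functions. A candidate for its classical analogue appears in~\cite{BIP18}.

\begin{corollary}\label{cor:doped}
Let $t=t(n)\le n$ be efficiently computable, and suppose that one of the following holds:
\begin{enumerate}[a)]
\item quantum-secure one-way functions exist and $t=n^{\Omega(1)}$;
\item a linear and exponentially secure $\mathsf F$ exists and $t=\omega(\log n)$.
\end{enumerate}
Then some class of $n$-qubit $t$-doped stabilizer states can be learned in time $\poly(n,1/\epsilon)$ by Bell and computational-basis measurements on pairs of copies, but cannot be learned in polynomial time with single-copy measurements. Another such class separates single-copy Clifford measurements from single-qubit measurements in the same way. In case b), the weaker learners need time $2^{\Omega(t)}$ even for $\epsilon=1/2$.
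\end{corollary}

\begin{proof}
Use $\cC_2$ and $\cC_1$ on $(\Delta+2)\lambda$ qubits, with $\lambda$ chosen below. Suppose that $\mathsf F$ uses $A(\lambda)$ AND gates. The indicators of all levels and all indices take $O(\lambda)$ AND gates. For fixed $\mathbf r$, the strings $r_j$ and $r_{j-1}$ belonging to the level of the input are linear functions of these indicators, so they need no AND gates. Selecting the hidden bit takes $O(\lambda)$ more, and $\mathsf F$ is evaluated a constant number of times. The conditional swap in~\eqref{eq:local} also takes $O(\lambda)$. So $f_{\mathbf r}$ needs $O(\lambda+A(\lambda))$ AND gates.

Implement each AND by a Toffoli gate onto a fresh ancilla, forming its two inputs in reusable scratch qubits with CNOT and $X$ gates. A Toffoli gate needs seven single-qubit non-Clifford gates. Compute $f_{\mathbf r}$ on the uniform superposition, apply $Z$ to the result, and uncompute. This prepares $\ket{\psi_{f_{\mathbf r}}}\ket{0\cdots0}$ exactly, with $O(\lambda+A(\lambda))$ qubits and non-Clifford gates.

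Choose $\lambda$ so that both counts are at most $t$, and pad with $\ket0$ to $n$ qubits. We can take $\lambda=n^{\Omega(1)}$ in case a) and $\lambda=\Theta(t)$ in case b). A learner can append the known qubits itself, and discarding them from a hypothesis does not decrease its fidelity. The claims now follow from Theorem~\ref{thm:main}, Lemma~\ref{lem:decode}a) and Corollary~\ref{cor:local}. In case b) we use~\eqref{eq:quant} and the fact that $\poly(n)=2^{o(\lambda)}$.
\end{proof}

\section{Discussion}

Every class of $t$-doped stabilizer states can be learned from single copies in time $\poly(n,2^t,1/\epsilon)$~\cite{CLL24,GIKL23b}. Under its assumption, Corollary~\ref{cor:doped}b) shows that the exponential dependence on $t$ is necessary even for classes that pairs of copies learn in polynomial time. Cho and Kim~\cite{CK26} proved that single-copy learning of a stabilizer group of rank $n-t$ needs $\Omega(2^t)$ samples in the worst case. That problem allows arbitrary logical states, whose full tomography is exponentially costly with any measurement. Our states have small circuits and polynomial single-copy sample complexity, so the obstacle is only computational.

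Some assumption is unavoidable with present techniques. The post-processing in Theorem~\ref{thm:main}a) runs in polynomial space for any uniformly specified class of polynomial-size circuits. An unconditional separation for such a class would therefore prove $\mathsf{BQP}\ne\mathsf{PSPACE}$.

The results closest to Theorem~\ref{thm:hide} are the tradeoffs for at most $n$ qubits of memory~\cite{CCHL21a,AS26} and the hierarchies in the number of jointly measured copies~\cite{CCHL21b,NTGK25,YLD25}. Theorem~\ref{thm:hide} treats both resources at once and allows any polynomial memory. Several ingredients have precedents. Besides the chain of keys of~\cite{ELSW07}, we use pseudorandom phase states~\cite{JLS18,BS19}. Parity constraints on expanders, and the idea of examining a moment when about half of them have been combined, come from proof complexity~\cite{Urq87,BW01}. Hypercontractivity is a standard tool for one-way communication~\cite{GKK07}, and Fourier growth bounds for parallel quantum queries appear in~\cite{GSTW24}.

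Our classes are built for the purpose, and it would be valuable to find a natural one with the same behavior. Clifford-scrambled product states, which can be learned efficiently by Bell sampling~\cite{Hau26}, are a candidate. Our proof also relies on the learner needing only an approximation, since recovering every key takes our algorithms exponential time. We do not know whether one-way functions give a separation for exact identification in time $\poly(n)$. Finally, Corollary~\ref{cor:doped} says nothing about single-qubit measurements when $t=O(\log n)$, the case raised in~\cite{CLL24}. It shows that beyond this range they cannot replace single-copy measurements in general.

\end{document}
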